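\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\let\Re\relax\let\Im\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\begin{document}
\title{Closed Paths Similar to Their Own Pursuit Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which closed paths are reproduced by a slower pursuer. If the evader runs on a circle and the speed ratio is $0<n<1$, the pursuit curve converges to the circle reduced by the factor $n$. On an ellipse this property is lost. We call a closed $C^2$ path, possibly with self-intersections, a Hathaway curve if it has a periodic pursuit curve similar to itself. Four results are proved. First, every Hathaway curve is locally convex, and its pursuer draws either a rotated copy of it or a mirror image traced backwards. Second, we classify the mirror type: for every $n$ there are, up to similarity, the circle and exactly one curve for each rational number between $1/2$ and $1/\sqrt2$. Third, for $n=1-2/N$ with an integer $N\ge3$ these curves generate Otsuki's minimal hypersurfaces in the sphere $S^{N+1}$, and as $n\to1$ they converge after rescaling to the Abresch--Langer curves. Fourth, there are infinitely many curves of the rotated type for every $n$. For a dense set of $n$ there is a non-circular path whose limit curve is exactly that path reduced by the factor $n$.
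\end{abstract}

\section{Introduction}
In pure pursuit, the path of the evader determines the long-term trajectory of the pursuer. This paper studies the closed paths for which the two have the same shape.

We work with the classical planar problem; see \cite{Bernhart,Barton} for its history. Its rules are these:
\begin{enumerate}
\item The evader runs repeatedly around a given closed path, which may cross itself.
\item The pursuer always heads straight for the evader.
\item The pursuer's speed is $n$ times the evader's, where $0<n<1$ is fixed.
\end{enumerate}
Hathaway \cite{Hathaway} found that when the path is a circle, the pursuer approaches the circle reduced by the factor $n$. Yoshihara \cite{Yoshihara} recently proved that an ellipse also has a unique, attracting periodic pursuit curve. The starting point of that paper is the numerical observation that this curve is \emph{not} the reduced ellipse. This suggests a question that we have not found in the literature: \emph{is the circle the only closed path whose limit curve is a reduced copy of the path?}

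Questions of this kind have been studied for other operations on curves. The closed curves that shrink homothetically under the curve shortening flow were classified by Abresch and Langer \cite{AL}; see also Andrews \cite{Andrews}. Curves in bicycle correspondence with themselves are treated in \cite{BLPT}. There the distance between the two moving points is fixed, whereas in pursuit the ratio of their speeds is fixed.

We call a closed path a \emph{Hathaway curve} if it has a periodic pursuit curve similar to itself (Definition~\ref{def:H}). Every pursuer that never captures the evader then converges to that curve (Lemma~\ref{lem:attract}). We prove the following.
\begin{enumerate}
\item[(A)] The curvature of a Hathaway curve never vanishes. The similarity either preserves both the orientation of the plane and the direction of travel (\emph{direct type}) or reverses both (\emph{mirror type}) (Proposition~\ref{prop:types}).
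\item[(B)] For every $n$, the Hathaway curves of mirror type are, up to similarity, the circle and one curve $\Gamma_{p/q}$ for each reduced fraction $p/q\in(1/2,1/\sqrt2)$. This curve has turning number $p$ and $q$-fold rotational symmetry (Theorem~\ref{thm:mirror}).
\item[(C)] If $n=1-2/N$ with an integer $N\ge3$, a weighted mean of the two players of $\Gamma_{p/q}$ traces, up to scale, the profile of a compact minimal rotational hypersurface in $S^{N+1}$. All of Otsuki's examples \cite{O70} arise in this way (Proposition~\ref{prop:otsuki}). As $n\to1$, the rescaled $\Gamma_{p/q}$ converges to an Abresch--Langer curve (Proposition~\ref{prop:AL}).
\item[(D)] For every $n$ there are infinitely many Hathaway curves of direct type. For a dense set of $n$ there is a non-circular path $\Gamma$ whose limit curve is exactly $n\Gamma$, as in the circular case (Theorem~\ref{thm:direct}).
\end{enumerate}
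Result (D) is an existence theorem; we do not classify the direct type.

Three ideas are used. The first is that the pursuer turns in total no more than the evader. Comparisons of this kind appear in \cite{ABG}, and the equality case gives (A). The second is that a mirror symmetry forces the \emph{evader} to obey a law of motion: it must flee from a dilated image of the pursuer. The two laws together are integrable, and their period function turns out to be the one studied by Otsuki \cite{O72,O93}. Its monotonicity is due to him in the geometric cases, and we give a short proof that covers every $n$. The third is that the direct type leads to an equation with a shifted argument, which we solve near the circle by the Hopf bifurcation method of \cite{CR}. An integral identity gives the direction of the bifurcation.

Section~\ref{sec:form} defines Hathaway curves. Section~\ref{sec:der} proves (A) and derives the equations for the two types. Section~\ref{sec:an} proves (B)--(D), and Section~\ref{sec:ver} checks the bifurcation coefficient in two limits.

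\section{Formulation}\label{sec:form}
We identify the plane with $\mathbb C$ and follow the notation of \cite{Yoshihara}. A \emph{closed path} is an $L$-periodic $C^2$ map $\bE:\mathbb R\to\mathbb C$ with $|\dot\bE|=1$. The pursuer obeys
\begin{equation}\label{eq:law}
\dot\bP=n\,\frac{\bE-\bP}{|\bE-\bP|},\qquad \bP\ne\bE .
\end{equation}
A solution can end only by capture, that is, by $|\bE-\bP|\to0$ in finite time. Write $\dot\bE=e^{i\varphi}$, $\bE-\bP=\rho e^{i\theta}$ and $\zeta=\varphi-\theta$, and let $\kappa=\dot\varphi$ be the curvature of the path. Differentiating $\bE-\bP$ gives
\begin{equation}\label{eq:rz}
\dot\rho=\cos\zeta-n,\qquad \dot\theta=\frac{\sin\zeta}{\rho},\qquad \dot\zeta=\kappa-\frac{\sin\zeta}{\rho}.
\end{equation}

\begin{lemma}[the limit curve]\label{lem:attract}
Suppose that \eqref{eq:law} has an $L$-periodic solution $\bP^*$, and put $r=\min|\bE-\bP^*|$. Every solution with $|\bP(t_0)-\bP^*(t_0)|<r$ exists on $[t_0,\infty)$. Every solution on $[t_0,\infty)$ satisfies $|\bP-\bP^*|\to0$.
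\end{lemma}
\begin{proof}
Put $\Delta=\bP-\bP^*=\rho^*e^{i\theta^*}-\rho e^{i\theta}$. As in \cite[Sect.~4.3.1]{Yoshihara},
\[
\frac{d}{dt}|\Delta|^2=-n(\rho+\rho^*)\,|e^{i\theta}-e^{i\theta^*}|^2 .
\]
Thus $\rho\ge r-|\Delta(t_0)|$, which proves the first claim.

For a solution on $[t_0,\infty)$, the same identity shows that $\rho$ is bounded and that $e^{i\theta}-e^{i\theta^*}$ is square integrable. Hence so are $\dot\Delta$ and $\Im(\Delta e^{-i\theta^*})=-\rho\sin(\theta-\theta^*)$. Along a subsequence of integers $j\to\infty$, the functions $\Delta(jL+\cdot)$ therefore converge uniformly on $[0,L]$ to a constant $\Delta_\infty$ with $\Im(\Delta_\infty e^{-i\theta^*})\equiv0$. The direction $\theta^*$ of a closed curve is not constant, so $\Delta_\infty=0$. Since $|\Delta|$ is non-increasing, $\Delta\to0$.
\end{proof}

In particular $\bP^*$ is the only $L$-periodic solution. From now on we write $\bP$ for it. If $T$ is a period of $\kappa$, then $\bE(t+T)=\mathcal R\bE(t)$ for a rigid motion $\mathcal R$, and uniqueness gives $\bP(t+T)=\mathcal R\bP(t)$. Together with the last equation of \eqref{eq:rz}, this shows that
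\begin{equation}\label{eq:periods}
\kappa\ \text{ and the pair }\ (\rho,e^{i\zeta})\ \text{ have the same periods.}
\end{equation}
If the path is not a circle, $\kappa$ has a least period $T$. We call $\frac1{2\pi}\bigl|\int_0^T\kappa\,dt\bigr|$ the \emph{turning ratio} of the path. It is invariant under similarities.

\begin{definition}\label{def:H}
A closed path is a \emph{Hathaway curve} for the ratio $n$ if \eqref{eq:law} has an $L$-periodic solution of the form $\bP=S\circ\bE\circ\Phi$, where $S$ is a similarity of the plane and $\Phi$ is a homeomorphism of $\mathbb R/L\mathbb Z$.
\end{definition}

Comparing total lengths shows that $S$ has ratio $n$. Comparing lengths of arcs then shows that $\Phi(t)=\tau\pm t$. With the origin at the fixed point of $S$, we have
\begin{equation}\label{eq:sim}
\bP(t)=nM\bE(\tau\pm t),\qquad M\in O(2).
\end{equation}
The curve is of \emph{direct type} if \eqref{eq:sim} holds with the sign $+$ and a rotation $M$. It is of \emph{mirror type} if \eqref{eq:sim} holds with the sign $-$ and a reflection $M$.

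\section{Derivation of the Dynamical Systems}\label{sec:der}
\subsection{The two types}
\begin{proposition}\label{prop:types}
On a Hathaway curve, $\kappa$ and $\sin\zeta$ never vanish and have the same sign. Every Hathaway curve is of direct type or of mirror type.
\end{proposition}
\begin{proof}
The function $\omega=\operatorname{dist}(\zeta,2\pi\mathbb Z)\in[0,\pi]$ is Lipschitz and $L$-periodic. By \eqref{eq:rz},
\begin{equation}\label{eq:omega}
\dot\omega=\sgn(\sin\zeta)\,\kappa-|\dot\theta|\qquad\text{almost everywhere.}
\end{equation}
This includes the set where $\sin\zeta=0$, since $\omega$ is extremal there and its derivative vanishes whenever it exists. By \eqref{eq:sim},
\begin{equation}\label{eq:turn}
\dot\theta(t)=\pm(\det M)\,\kappa(\tau\pm t),
\end{equation}
so $\int_0^L|\dot\theta|\,dt=\int_0^L|\kappa|\,dt$. Integrating \eqref{eq:omega} over a period now gives $\sgn(\sin\zeta)\kappa=|\kappa|$ almost everywhere.

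It follows that $\dot\omega\ge-(\sin\omega)/r$, where $r=\min\rho$. Hence $e^{t/r}\omega$ is non-decreasing and $e^{-t/r}(\pi-\omega)$ is non-increasing. If $\omega$ took the value $0$ or $\pi$, it would keep that value on a half-line, and so everywhere. Then $\dot\rho$ would be a non-zero constant, which is impossible.

Thus $\sin\zeta$ never vanishes. By \eqref{eq:turn} neither does $\kappa$, and $\kappa$ and $\dot\theta$ both have the sign of $\sin\zeta$. Therefore $\pm\det M=1$.
\end{proof}
After reflecting the whole configuration if necessary, we may assume $0<\zeta<\pi$.

\subsection{The system for the mirror type}
Suppose that $\bP(t)=nM\bE(\tau-t)$ with a reflection $M$. Put
\[
\bQ=\bP/n,\qquad \bD=\bE-n\bQ,\qquad \bF=n\bE-\bQ .
\]
Since $M^2$ is the identity, $\bQ(t)=M\bE(\tau-t)$ implies $\bE(t)=M\bQ(\tau-t)$. Hence $\bF(t)=-M\bD(\tau-t)\neq0$ and $\dot\bE(t)=-M\dot\bQ(\tau-t)$. The pursuit law at the times $t$ and $\tau-t$ therefore reads
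\begin{equation}\label{eq:pair}
\dot\bQ=\frac{\bD}{|\bD|},\qquad \dot\bE=\frac{\bF}{|\bF|}.
\end{equation}
The second equation says that the evader runs straight away from the point $\bP/n^2$.

We have $\bD=\rho e^{i\theta}$ and $\bF=\sigma e^{i\varphi}$ with $\sigma>0$. From $\dot\bF=ne^{i\varphi}-e^{i\theta}$ we obtain
\begin{equation}\label{eq:sigma}
\dot\sigma=n-\cos\zeta,\qquad \dot\varphi=\frac{\sin\zeta}{\sigma}.
\end{equation}
By \eqref{eq:rz}, $\rho+\sigma$ is constant, and we rescale space and time to make it $2$. Introduce $x,w,\xi,\psi$ by
\[
\rho=1+x,\qquad \sigma=1-x,\qquad x=\tanh w,\qquad \xi=\frac\zeta2,\qquad \psi=\frac{\varphi+\theta}2,
\]
and put $a=(1+n)/2$ and $b=(1-n)/2$. Then $\dot\psi=\sin\zeta/(1-x^2)>0$, so $\psi$ can serve as the independent variable. With a prime denoting $d/d\psi$, equations \eqref{eq:rz} and \eqref{eq:sigma} become
\begin{equation}\label{eq:ham}
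\xi'=\tanh w,\qquad w'=g(\xi):=\frac{\cos2\xi-n}{\sin2\xi}=b\cot\xi-a\tan\xi
\end{equation}
on the strip $(0,\pi/2)\times\mathbb R$. The players are recovered from
\begin{equation}\label{eq:rec}
\begin{gathered}
\bD=(1+x)e^{i(\psi-\xi)},\qquad \bF=(1-x)e^{i(\psi+\xi)},\qquad t=\int_0^\psi\frac{1-x^2}{\sin2\xi}\,d\psi,\\
\bE=\frac{\bD-n\bF}{1-n^2},\qquad \bP=n\,\frac{n\bD-\bF}{1-n^2}.
\end{gathered}
\end{equation}

Put $U(\xi)=\cos^{2a}\xi\,\sin^{2b}\xi$. System \eqref{eq:ham} has the Hamiltonian $\log\cosh w-\frac12\log U$, which is strictly convex and proper on the strip. In particular
\begin{equation}\label{eq:C}
C=(1-x^2)\,U(\xi)
\end{equation}
is conserved. The only equilibrium is $(\xi_0,0)$, where $\sin^2\xi_0=b$, and it gives the circle. Every other orbit is closed and meets $w=0$ at two points $\xi_-<\xi_0<\xi_+$.

\begin{proposition}\label{prop:mirror}
Up to a similarity and a shift of time, every Hathaway curve of mirror type is given by \eqref{eq:rec} for a solution of \eqref{eq:ham} with $w(0)=0$ and $\xi(0)\le\xi_0$. Conversely, for any such solution, $\bE$ has unit speed, $\bP$ solves \eqref{eq:law}, and $\bP(t)=-n\overline{\bE(-t)}$.
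\end{proposition}
\begin{proof}
The first claim follows from the derivation. Shift time so that $\xi$ is minimal at $t=0$, and rotate the plane so that $\psi=0$ there.

Conversely, put $\theta=\psi-\xi$, $\varphi=\psi+\xi$ and $\zeta=2\xi$. Then \eqref{eq:ham} and \eqref{eq:rec} give
\[
\dot x=\cos\zeta-n,\qquad \dot\theta=\frac{\sin\zeta}{1+x},\qquad \dot\varphi=\frac{\sin\zeta}{1-x}.
\]
So $\dot\bD=e^{i\varphi}-ne^{i\theta}$ and $\dot\bF=ne^{i\varphi}-e^{i\theta}$, that is, $\dot\bE=e^{i\varphi}$ and $\dot\bP=ne^{i\theta}$. As $\bE-\bP=\bD$, the pursuit law holds. By uniqueness for \eqref{eq:ham}, $\xi$ is even in $\psi$, while $w$ and $t$ are odd. Hence $\bD(-t)=\overline{\bF(t)}$ for all $t$, and \eqref{eq:rec} gives $\bP(t)=-n\overline{\bE(-t)}$.
\end{proof}

\subsection{The equation for the direct type}
For the direct type, \eqref{eq:turn} says that $\kappa(t)=\dot\theta(t+d)$ for a constant $d$. Thus \eqref{eq:rz} becomes
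\begin{equation}\label{eq:delay}
\dot\rho=\cos\zeta-n,\qquad \dot\zeta(t)=\chi(t+d)-\chi(t),\qquad \chi:=\frac{\sin\zeta}{\rho}.
\end{equation}
We write $\langle\cdot\rangle$ for the mean of a periodic function.

\begin{proposition}\label{prop:direct}
Let $(\rho,\zeta)$ be a non-constant $C^1$ solution of \eqref{eq:delay} with $\rho>0$, $0<\zeta<\pi$ and least period $T$. Put
\begin{equation}\label{eq:angles}
\Omega=T\langle\chi\rangle,\qquad \beta=d\langle\chi\rangle-\langle\zeta\rangle .
\end{equation}
If $\Omega/2\pi$ is a reduced fraction $p/q$, there is a smooth non-circular Hathaway curve of direct type with turning ratio $p/q$. If also $\beta\in\frac{2\pi}q\mathbb Z$, this curve satisfies $\bP(t)=n\bE(t+\tau)$ for some $\tau$.
\end{proposition}
\begin{proof}
Repeated differentiation of \eqref{eq:delay} shows that the solution is smooth. Choose $\theta$ with $\dot\theta=\chi$, put $\varphi=\theta+\zeta$, choose $\bE$ with $\dot\bE=e^{i\varphi}$, and put $\bP=\bE-\rho e^{i\theta}$. Then $\dot\bP=ne^{i\theta}$, so \eqref{eq:law} holds.

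By \eqref{eq:delay}, $\theta(t+d)-\varphi(t)=\int_t^{t+d}\chi-\zeta(t)$ is constant, and its mean is $\beta$. Hence $\bP(t+d)-ne^{i\beta}\bE(t)$ is constant. Since $ne^{i\beta}\ne1$, a common translation of the players gives
\begin{equation}\label{eq:rot}
\bP(t+d)=ne^{i\beta}\bE(t).
\end{equation}

The angles $\varphi$ and $\theta$ increase by $\Omega$ in time $T$. So $\bE(t+T)-e^{i\Omega}\bE(t)$ and $\bP(t+T)-e^{i\Omega}\bP(t)$ are equal to the same constant $V$. By \eqref{eq:rot}, $V=ne^{i\beta}V$, and so $V=0$. Both players therefore have period $qT$. By \eqref{eq:periods} the path is not a circle, and its turning ratio is $p/q$.

Finally, if $\beta\in\frac{2\pi}q\mathbb Z$, then $e^{i\beta}=e^{ij\Omega}$ for some integer $j$, and $e^{i\beta}\bE(t)=\bE(t+jT)$.
\end{proof}

\section{Analysis of the Dynamical Systems}\label{sec:an}
\subsection{The period function}
Let $\Theta(\xi_-)$ be the least period of the orbit of \eqref{eq:ham} through $(\xi_-,0)$. By \eqref{eq:C},
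\begin{equation}\label{eq:Theta}
\Theta=2\int_{\xi_-}^{\xi_+}\frac{d\xi}{\sqrt{1-C/U(\xi)}},\qquad C=U(\xi_\pm).
\end{equation}
In the variable $\sin\xi$ this is Otsuki's period integral \cite{O72}, with $1/b$ in place of the dimension. For integer $1/b$ the next lemma is his result \cite{O72,O93}, recalled in \cite[Lemma~2.1]{CWZ}. He also studied the integral for real values of the parameter. The proof below does not use these results.

\begin{lemma}\label{lem:period}
For every $0<n<1$, $\Theta$ is an increasing bijection from $(0,\xi_0)$ onto $(\pi,\sqrt2\,\pi)$.
\end{lemma}
\begin{proof}
Put $\ell=\Theta/2$. On $[0,\ell]$ the solution goes from $(\xi_-,0)$ to $(\xi_+,0)$, with $w>0$ in between. Since $w'(\ell)=g(\xi_+)\ne0$, $\ell$ depends smoothly on $\xi_-$. We use
\[
g_\xi=-\frac b{\sin^2\xi}-\frac a{\cos^2\xi}.
\]

\textbf{Step 1: the limits.} Since $g_\xi(\xi_0)=-2$, we have $\Theta\to\sqrt2\,\pi$ as $\xi_-\to\xi_0$. As $\xi_-\to0$, we have $C\to0$ and $\xi_+\to\pi/2$. Also
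\[
\ell-(\xi_+-\xi_-)=\int_0^\ell(1-x)\,d\psi .
\]
Fix $G>0$. The set where $|g|\ge G$ consists of two arcs on which $|w'|\ge G$. Together they contribute at most $\frac2G\int_0^\infty(1-\tanh w)\,dw=\frac2G\log2$. On the remaining arc, $\xi$ lies in a fixed compact subinterval of $(0,\pi/2)$. There $x\to1$ uniformly by \eqref{eq:C}, so the contribution $\int(1/x-1)\,d\xi$ tends to $0$. As $G$ is arbitrary, $\Theta\to\pi$.

It remains to show that $d\ell/d\xi_-$ never vanishes. Suppose that it vanishes for some orbit.

\textbf{Step 2: a Sturm--Liouville problem.} The variational equation along this orbit is $X'=Y/\cosh^2w$, $Y'=g_\xi X$. For any solution put
\[
\gamma=X\cot\xi,\qquad y=Y\tan\xi-X\,\frac{\sinh w\cosh w}{\cos^2\xi}.
\]
Differentiate these, using the identities
\[
g+\tan\xi=\frac b{\sin\xi\cos\xi},\qquad \frac g{\cos^2\xi}-g_\xi\tan\xi=\frac{2b}{\sin\xi\cos\xi}.
\]
The result is $\gamma'=Ay$ and $y'=-B\gamma$, where
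\[
A=\frac{\cot^2\xi}{\cosh^2w},\qquad
B=\frac{2b}{\cos^2\xi}\Bigl(1+\frac{\sinh^2w}{\cos^2\xi}\Bigr)\ge\frac{2b\cosh^2w}{\cos^2\xi}.
\]
Thus $(y'/B)'+Ay=0$.

The solution $(X,Y)=(\xi',w')$ has $\gamma>0$ on $(0,\ell)$. It gives a strictly decreasing function $y_0$ with $y_0(0)\neq0$. The solution $(X,Y)=\partial(\xi,w)/\partial\xi_-$ has $X(0)=1$, $Y(0)=0$ and $Y(\ell)=-g(\xi_+)\,d\ell/d\xi_-=0$. It gives a non-zero function $y_1$ with $y_1(0)=y_1(\ell)=0$.

If $y_1$ had a zero in $(0,\ell)$, Sturm's separation theorem would give $y_0$ two zeros. So $y_1$ has one sign, and $0$ is the first Dirichlet eigenvalue. Consequently
\begin{equation}\label{eq:ray}
I(f):=\int_0^\ell\Bigl(Af^2-\frac{f'^2}B\Bigr)d\psi\le0
\end{equation}
for every $C^1$ function $f$ vanishing at $0$ and $\ell$.

\textbf{Step 3: a test function.} Take $f=\sinh w$. The lower bound for $B$ gives
\[
2b\,I(f)\ge\int_0^\ell\bigl(2b\,x^2\cot^2\xi-g^2\cos^2\xi\bigr)\,d\psi .
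\]
Since $x'=(1-x^2)g$ and $2b\cot^2\xi+g_\xi\cos^2\xi=g\cot\xi$,
\begin{align*}
2b\,x^2\cot^2\xi-g^2\cos^2\xi+(xg\cos^2\xi)'
&=x^2g\,\bigl(\cot\xi-2\sin\xi\cos\xi-g\cos^2\xi\bigr)\\
&=x^2g\,\mu(\xi),
\end{align*}
where $\mu(\xi)=(a-\sin^2\xi)\cot\xi$. Both $(xg\cos^2\xi)'$ and $x^2g=(w-\tanh w)'$ have integral zero over $[0,\ell]$. Therefore
\[
2b\,I(f)\ge\int_0^\ell x^2g(\xi)\bigl(\mu(\xi)-\mu(\xi_0)\bigr)\,d\psi .
\]
The function $\mu$ is positive and strictly decreasing while $\sin^2\xi<a$, and it is non-positive afterwards. Since $\sin^2\xi_0=b<a$, the difference $\mu(\xi)-\mu(\xi_0)$ has the sign of $\xi_0-\xi$. So does $g(\xi)$. Hence $I(f)>0$, contradicting \eqref{eq:ray}.
\end{proof}

\subsection{Classification of the mirror type}
\begin{theorem}[mirror type]\label{thm:mirror}
Assume $0<n<1$. For each reduced fraction $p/q$ with
\[
\frac12<\frac pq<\frac1{\sqrt2}
\]
there is a Hathaway curve $\Gamma_{p/q}$ of mirror type with turning ratio $p/q$, unique up to a similarity and a shift of time. It is real analytic and locally convex, has turning number $p$, and is invariant under the rotation by $2\pi/q$. These curves and the circle are the only Hathaway curves of mirror type.
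\end{theorem}
\begin{proof}
By Proposition~\ref{prop:mirror}, a non-circular curve of mirror type comes from a non-constant orbit of \eqref{eq:ham}. Let $T$ be the time $t$ taken by one circuit of this orbit. By \eqref{eq:periods}, $T$ is the least period of $\kappa$. In time $T$ the angle $\varphi=\psi+\xi$ increases by $\Theta$, so the turning ratio is $\Theta/2\pi$. It is rational, because $L$ is a multiple of $T$ and $\varphi(L)-\varphi(0)\in2\pi\mathbb Z$. By Lemma~\ref{lem:period} it lies in $(1/2,1/\sqrt2)$ and determines the orbit. The orbit determines the curve through \eqref{eq:rec}.

Conversely, take the orbit with $\Theta=2\pi p/q$. By \eqref{eq:rec}, both $\bE$ and $\bP$ are multiplied by $e^{2\pi ip/q}$ in time $T$. They are analytic and have period $qT$, so Proposition~\ref{prop:mirror} shows that $\bE$ is a Hathaway curve of mirror type. Any period of $\bE$ has the form $jT$ with $j\Theta\in2\pi\mathbb Z$. Thus $qT$ is its least period, and its turning number is $p$. The rotational symmetry follows because $p$ and $q$ are coprime.
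\end{proof}

\begin{remark}
The simplest example is $\Gamma_{2/3}$, which turns twice and has threefold symmetry. Since $p\ge2$, no $\Gamma_{p/q}$ is a simple curve.

An ellipse is mapped to itself, with reversed direction, by a reflection. If it were of direct type, it would therefore also be of mirror type. So the limit curve of a non-circular ellipse is never similar to that ellipse, in agreement with the simulation in \cite{Yoshihara}.
\end{remark}

\subsection{Minimal hypersurfaces and curve shortening}
If the players ran straight at each other, they would meet at $(n\bE+\bP)/(1+n)$. In the normalization \eqref{eq:rec}, consider the following multiple of this point:
\begin{equation}\label{eq:W}
\bW:=\frac{1-n}{2n}\,(n\bE+\bP)=\frac{\bD-\bF}2=e^{i\psi}(x\cos\xi-i\sin\xi).
\end{equation}

A curve $\bW$ in the unit disc is the \emph{profile} of the rotational hypersurface $\{(\bW,R\,\mathbf v):\mathbf v\in S^{N-1}\}\subset S^{N+1}$, where $R=\sqrt{1-|\bW|^2}$. We use Otsuki's description \cite{O70} in the form given in \cite[Sect.~2]{CWZ}. Apart from the equator and the Clifford hypersurface, the complete minimal rotational hypersurfaces are those for which $R$ is non-constant and
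\begin{equation}\label{eq:ots}
\Bigl(\frac{dR}{ds}\Bigr)^2=1-R^2-KR^{2-2N},\qquad
\frac{d\arg\bW}{ds}=\frac{\sqrt K\,R^{1-N}}{1-R^2},\qquad 0<K<\frac{(N-1)^{N-1}}{N^N}.
\end{equation}
Here $R$ oscillates between the two positive roots of the first right-hand side. The hypersurface is compact exactly when its profile closes.

\begin{proposition}\label{prop:otsuki}
Let $n=1-2/N$ with an integer $N\ge3$. For each $\Gamma_{p/q}$, the curve \eqref{eq:W} is the profile of a compact minimal hypersurface immersed in $S^{N+1}$. Up to congruence, every compact minimal rotational hypersurface other than the equator and the Clifford hypersurface arises in this way.
\end{proposition}
\begin{proof}
Here $b=1/N$. For any non-constant orbit, \eqref{eq:W} gives $R=\cos\xi\sqrt{1-x^2}$ and
\[
\dot\bW=b(e^{i\varphi}+e^{i\theta})=2b\cos\xi\,e^{i\psi}.
\]
Put $ds=2b\cos\xi\,dt/\sqrt{1-x^2}$. The real and imaginary parts of $\overline\bW\,d\bW/ds$ give
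\[
\frac{dR}{ds}=-x,\qquad (1-R^2)\frac{d\arg\bW}{ds}=\sin\xi\sqrt{1-x^2}.
\]
By \eqref{eq:C}, $(1-x^2)\sin^2\xi=C^NR^{2-2N}$. So \eqref{eq:ots} holds with $K=C^N$. As $C$ ranges over $(0,a^ab^b)$, $K$ takes every admissible value. Finally, $\bW$ rotates by $\Theta$ during each oscillation of $R$, so it closes exactly when $\Theta/2\pi$ is rational.
\end{proof}
The ratio $n=1/2$ used in the figures of \cite{Yoshihara} corresponds to hypersurfaces in $S^5$.

We next recall the classification in \cite{AL}; see also \cite{Andrews}. The non-constant positive solutions of $h''+h=1/h$ are periodic. Their period is a strictly monotone function of $\min h\in(0,1)$, with range $(\pi,\sqrt2\,\pi)$. The solution of period $2\pi p/q$ defines the \emph{Abresch--Langer curve} $e^{i\psi}(h'-ih)$ of type $p/q$. We place a minimum of $h$ at $\psi=0$.

\begin{proposition}\label{prop:AL}
Fix $p/q\in(1/2,1/\sqrt2)$, and let $\bE$ be the parametrization \eqref{eq:rec} of $\Gamma_{p/q}$ by $\psi$, with $\xi(0)=\xi_-$. As $n\to1$, $\sqrt{2(1-n)}\,\bE$ converges uniformly to the Abresch--Langer curve of type $p/q$.
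\end{proposition}
\begin{proof}
Put $\xi=\sqrt b\,h$ and $w=\sqrt b\,v$. As $b\to0$, system \eqref{eq:ham} converges in $C^1$ on compact subsets of $\{h>0\}$ to $h'=v$, $v'=1/h-h$.

Let $h_*$ be the minimum of the limiting solution of period $2\pi p/q$, and fix a small $\eta>0$. For small $b$, the orbits through $(h_*\pm\eta,0)$ have periods on opposite sides of $2\pi p/q$. Lemma~\ref{lem:period} then gives $|\xi_-/\sqrt b-h_*|<\eta$. Hence $\xi_-/\sqrt b\to h_*$, and the rescaled solutions converge uniformly on $[0,2\pi p]$. By \eqref{eq:rec} and \eqref{eq:W},
\[
2\sqrt b\,\bE=\frac1a\Bigl(\frac{\bW}{\sqrt b}+\sqrt b\,\bF\Bigr)\longrightarrow e^{i\psi}(h'-ih).\qedhere
\]
\end{proof}

\subsection{Curves of direct type}
Put
\[
c=\sqrt{1-n^2},\qquad \nu=n/c,\qquad \lambda=\sqrt2\,\nu .
\]
The unit circle corresponds to the constant solution $\rho=c$, $\zeta=\arccos n$ of \eqref{eq:delay}.

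\begin{lemma}[bifurcation from the circle]\label{lem:branch}
Every $n_*\in(0,1)$ has a compact neighborhood $\mathcal N$ with the following property. For $n\in\mathcal N$ and $0<\varepsilon\le\varepsilon_0$, equation \eqref{eq:delay} has a non-constant periodic solution with $\rho>0$ and $0<\zeta<\pi$, for a suitable $d$. Its angles \eqref{eq:angles} extend continuously to $[0,\varepsilon_0]\times\mathcal N$, and
\begin{gather}
\frac{2\pi^2}{\Omega(\varepsilon,n)^2}=1+\frac{4+7\lambda^2+6\lambda^4}{4(4+9\lambda^2)}\,\varepsilon^2+o(\varepsilon^2)\quad\text{uniformly on }\mathcal N,\label{eq:J}\\
\frac{d}{dn}\beta(0,n)=-\frac{\sqrt{1-n^2}}{1+n^2}.\label{eq:beta}
\end{gather}
\end{lemma}
\begin{proof}
In this proof $s=kt$, and a prime denotes $d/ds$. We look for $\rho=c\,(1+u(s))$, where $u$ is $2\pi$-periodic with mean zero. Put $v=ku'$. The first equation of \eqref{eq:delay} is solved by
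\begin{equation}\label{eq:taylor}
\begin{aligned}
\zeta&=\arccos(n+cv)=\arccos n-v-\tfrac\nu2v^2+\cdots,\\
\chi&=\frac{\sqrt{1-2\nu v-v^2}}{1+u}=1-u-\nu v+u^2+\nu uv-\tfrac{1+\nu^2}2v^2+\cdots,
\end{aligned}
\end{equation}
where the dots are terms of degree at least three. With $\delta=kd$, the second equation is
\begin{equation}\label{eq:G}
k\zeta'(s)-\chi(s+\delta)+\chi(s)=0 .
\end{equation}

\textbf{Step 1: the branch.} Let $\mathcal Y$ be the space of real $2\pi$-periodic $H^2$ functions without the Fourier modes $0,\pm1$. Substitute $u=\varepsilon(\cos s+y)$ with $y\in\mathcal Y$. Let $\mathcal G(\varepsilon,n;y,k,\delta)$ be the left-hand side of \eqref{eq:G} divided by $\varepsilon$.

Since $H^1$ is a Banach algebra, $(\zeta-\arccos n)/\varepsilon$ and $(\chi-1)/\varepsilon$ extend smoothly across $\varepsilon=0$ as maps into $H^1$. The shift $(f,\delta)\mapsto f(\cdot+\delta)$ is a $C^1$ map from $H^1\times\mathbb R$ to $L^2$. Hence $\mathcal G$ is a $C^1$ map into the space $L^2_0$ of functions of mean zero.

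At $\varepsilon=0$, $\mathcal G$ is obtained from $\cos s+y$ by multiplying the mode $e^{ims}$ by
\[
\Lambda_m=m^2k^2+(e^{im\delta}-1)(1+i\nu mk).
\]
If $\Lambda_m=0$, then $|1+i\nu mk|=|1-m^2k^2+i\nu mk|$, so $m^2k^2\in\{0,2\}$. Take
\[
k=\sqrt2,\qquad \delta=\delta_0:=\pi-2\arctan\lambda,\qquad\text{so that}\quad e^{i\delta_0}=\frac{i\lambda-1}{i\lambda+1}.
\]
Then $\Lambda_{\pm1}=0$. For $|m|\ge2$ we have $\Lambda_m\ne0$, and $\Lambda_m/m^2\to2$ as $|m|\to\infty$. Moreover
\[
\partial_k\Lambda_1=\sqrt2\,\frac{2+i\lambda}{1+i\lambda},\qquad \partial_\delta\Lambda_1=-i(1-i\lambda),
\]
and the quotient of these two numbers has imaginary part $2\sqrt2/(1+\lambda^2)\ne0$. So the derivative of $\mathcal G$ in $(y,k,\delta)$ is an isomorphism from $\mathcal Y\times\mathbb R^2$ onto $L^2_0$.

The implicit function theorem gives a $C^1$ solution $(y,k,\delta)(\varepsilon,n)$ near $(0,n_*)$, equal to $(0,\sqrt2,\delta_0(n))$ at $\varepsilon=0$. By \eqref{eq:G}, $\zeta$ is $C^1$. For $\varepsilon\neq0$ the least period is $T=2\pi/k$, since the first Fourier coefficient of $u$ is non-zero. Thus $\Omega=2\pi\langle\chi\rangle/k$ and $\beta$ are continuous up to $\varepsilon=0$. Differentiating $\beta(0,n)=\delta_0/\sqrt2-\arccos n$ gives \eqref{eq:beta}.

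\textbf{Step 2: the second harmonic.} By \eqref{eq:taylor}, at $\varepsilon=0$ the function $\partial_\varepsilon\mathcal G$ is the real part of
\[
\Bigl[i\lambda-(e^{2i\delta_0}-1)\Bigl(1+\frac{i\lambda}2+\frac{\lambda^2}4\Bigr)\Bigr]e^{2is}.
\]
Here $e^{2i\delta_0}-1=-4i\lambda/(1+i\lambda)^2$ and $\Lambda_2=(8+12i\lambda)/(1+i\lambda)^2$. Differentiating $\mathcal G=0$ in $\varepsilon$ therefore yields
\begin{equation}\label{eq:Z}
y=\varepsilon\Re(Ze^{2is})+o(\varepsilon)\ \text{ in }H^2,\qquad Z=\frac{4\lambda^2-5i\lambda}{4(2+3i\lambda)} .
\end{equation}
The error is uniform for $n$ in a compact neighborhood of $n_*$, because $\partial_\varepsilon y$ is jointly continuous.

\textbf{Step 3: an integral identity.} By \eqref{eq:delay}, $\dot\zeta+\chi$ is a translate of $\chi$, so the two have the same mean square. Since $\chi\dot\zeta=-\ddot\rho/\rho$, an integration by parts gives $\langle\dot\zeta^2\rangle=2\langle\dot\rho^2/\rho^2\rangle$. In terms of $u$,
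\begin{equation}\label{eq:id}
\frac{k^2}2\Bigl\langle\frac{u''^2}{1-2\nu v-v^2}\Bigr\rangle=\Bigl\langle\frac{u'^2}{(1+u)^2}\Bigr\rangle .
\end{equation}
Recall that $y$ has no modes $0,\pm1$. By \eqref{eq:Z}, up to errors $o(\varepsilon^4)$,
\begin{align*}
\langle u''^2\rangle&=\tfrac12\varepsilon^2+8|Z|^2\varepsilon^4,&
\langle u'u''^2\rangle&=\tfrac32\varepsilon^4\Im Z,&
\langle u'^2u''^2\rangle&=\tfrac18\varepsilon^4,\\
\langle u'^2\rangle&=\tfrac12\varepsilon^2+2|Z|^2\varepsilon^4,&
\langle uu'^2\rangle&=\tfrac34\varepsilon^4\Re Z,&
\langle u^2u'^2\rangle&=\tfrac18\varepsilon^4 .
\end{align*}
The two weights in \eqref{eq:id} expand as $1+2\nu v+(1+4\nu^2)v^2+\cdots$ and $1-2u+3u^2+\cdots$. Substituting gives
\[
\frac{k^2}2=1+\Bigl(\frac14-\lambda^2-12|Z|^2-3\Re Z-6\lambda\Im Z\Bigr)\varepsilon^2+o(\varepsilon^2).
\]
By \eqref{eq:taylor}, $\langle\chi\rangle=1-\frac14\lambda^2\varepsilon^2+o(\varepsilon^2)$. By \eqref{eq:Z},
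\[
|Z|^2=\frac{25\lambda^2+16\lambda^4}{16(4+9\lambda^2)},\qquad
\Re Z=-\frac{7\lambda^2}{4(4+9\lambda^2)},\qquad
\Im Z=-\frac{10\lambda+12\lambda^3}{4(4+9\lambda^2)} .
\]
Inserting these into $2\pi^2/\Omega^2=k^2/(2\langle\chi\rangle^2)$ gives \eqref{eq:J}.
\end{proof}

\begin{theorem}[direct type and exact reduction]\label{thm:direct}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] For every $0<n<1$ there is $r_n<1/\sqrt2$ such that each rational number in $(r_n,1/\sqrt2)$ is the turning ratio of a smooth Hathaway curve of direct type.
\item[\textup{(ii)}] For $n$ in a dense subset of $(0,1)$ there is a smooth non-circular closed path whose periodic pursuer satisfies $\bP(t)=n\bE(t+\tau)$ for some $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $n_*$ and an interval $[n_1,n_2]\subset\mathcal N$ with $n_1<n_*<n_2$. The coefficient in \eqref{eq:J} is positive, and the derivative \eqref{eq:beta} is negative. So for sufficiently small $\varepsilon_1>0$,
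\begin{equation}\label{eq:gaps}
\max_{n_1\le n\le n_2}\Omega(\varepsilon_1,n)<\sqrt2\,\pi=\Omega(0,\cdot),\qquad
\max_{0\le\varepsilon\le\varepsilon_1}\beta(\varepsilon,n_2)<\min_{0\le\varepsilon\le\varepsilon_1}\beta(\varepsilon,n_1).
\end{equation}

(i) On $(0,\varepsilon_1)$, the function $\Omega(\cdot,n_*)$ takes every value between $\Omega(\varepsilon_1,n_*)$ and $\sqrt2\,\pi$. Apply Proposition~\ref{prop:direct}.

(ii) For a sufficiently large prime $q$ there are integers $p$ and $j$ such that $2\pi p/q$ lies strictly inside the first gap in \eqref{eq:gaps} and $2\pi j/q$ lies strictly inside the second. Since $0<p<q$, the fraction $p/q$ is reduced.

Consider the rectangle $[0,\varepsilon_1]\times[n_1,n_2]$. The continuous function $\Omega-2\pi p/q$ has opposite signs on the sides $\varepsilon=0$ and $\varepsilon=\varepsilon_1$. The continuous function $\beta-2\pi j/q$ has opposite signs on the other two sides. By the Poincar\'e--Miranda theorem they have a common zero, and $\varepsilon>0$ there. Proposition~\ref{prop:direct} gives the required path for some $n\in[n_1,n_2]$. As $n_*$ is arbitrary and the interval may be arbitrarily short, these ratios are dense.
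\end{proof}

\section{Verification in Two Limits}\label{sec:ver}
No proof above uses numerical computation. This section checks the coefficient in \eqref{eq:J} against two ordinary differential equations. The checks are not part of the proofs.

Set $n=0$ in \eqref{eq:ham}. A shift by half a period then sends $(x,\zeta)$ to $(-x,\pi-\zeta)$ and exchanges $\dot\varphi$ with $\dot\theta$. So the orbits of \eqref{eq:ham} also solve \eqref{eq:delay}, with $\Omega=\Theta$. For the orbit with $\max x=\varepsilon$, the substitution $\sin\zeta=1-\varepsilon^2\sin^2\alpha$ in \eqref{eq:Theta} gives
\[
\Theta=4\int_0^{\pi/2}\sqrt{\frac{1-\varepsilon^2\sin^2\alpha}{2-\varepsilon^2\sin^2\alpha}}\,d\alpha
=\sqrt2\,\pi\Bigl(1-\frac{\varepsilon^2}8+O(\varepsilon^4)\Bigr).
\]
This agrees with \eqref{eq:J}, whose coefficient is $1/4$ at $\lambda=0$.

For general $n$, the curvature oscillates with amplitude $\hat\varepsilon=\varepsilon\sqrt{1+\lambda^2}$ to first order. As $n\to1$, the coefficient of $\hat\varepsilon^2$ in \eqref{eq:J} tends to $1/6$. This agrees with the small-amplitude period $\sqrt2\,\pi(1-\hat\varepsilon^2/12+\cdots)$ of $h''+h=1/h$.

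\section{Conclusion}
The property found by Hathaway does not single out the circle among closed paths. For each speed ratio $0<n<1$, infinitely many closed paths are similar to their limit curves. Those of mirror type come from an integrable system, and the non-circular ones are indexed by the rational numbers in $(1/2,1/\sqrt2)$ for every $n$. They give Otsuki's hypersurfaces at $n=1-2/N$ and the Abresch--Langer curves as $n\to1$. Curves of direct type bifurcate from the circle. For a dense set of speed ratios they include paths that the pursuer reproduces by a pure reduction.

\section{Future Work}
Two questions about the direct type remain. First, Theorem~\ref{thm:direct}(i) covers only turning ratios close to $1/\sqrt2$. We have not shown that every rational number in $(1/2,1/\sqrt2)$ occurs, or that it occurs only once. Second, the exact reduction in Theorem~\ref{thm:direct}(ii) imposes two rationality conditions on two parameters. This suggests that it is possible for only countably many $n$, but we have not proved this.

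\end{document}
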